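\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\V}{\mathcal V_r}
\newcommand{\T}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\h}{\mathsf h}

\title[Reconstruction from $r$-set line graphs]{Sharp thresholds for reconstructing sparse random uniform hypergraphs from their $r$-set line graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 05C65; Secondary 05C80, 05C60}
\keywords{Random hypergraphs; Line graphs; Reconstruction; Local weak limit}

\begin{document}

\begin{abstract}
Fix $k>r\ge2$. The $r$-set line graph $G_r(H)$ of a $k$-uniform hypergraph $H$ joins two $r$-sets of vertices when some hyperedge contains both. Let $H$ be the binomial random hypergraph on $n$ vertices in which an $r$-set lies in $\lambda$ hyperedges on average. We ask how much of $H$ can be recovered from the unlabeled graph $G_r(H)$, and find two sharp thresholds.

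For fixed $\lambda$, a positive proportion of the $r$-sets can be identified, up to a permutation of the vertices and with no limit on running time, if and only if
$$\lambda\Big(\tbinom{k-1}{r-1}-1\Big)>1 .$$
For $\lambda\sim c\log n$ with $c>0$ fixed, put
$$c_*=\max\Bigg\{\frac{r+1}{2\binom{k-1}{r-1}},\ \frac{r}{\binom kr-\binom{k-r}{r}}\Bigg\}.$$
If $c>c_*$, a polynomial time algorithm recovers $H$ up to isomorphism with high probability. If $c<c_*$, every procedure fails with high probability. The case $k=r+1$ gives both thresholds for Linial--Meshulam complexes of dimension at least two.
\end{abstract}

\maketitle

\section{Introduction}

In 1932 Whitney \cite{Wh} proved that, with one exceptional pair, a connected graph is determined by its line graph. Similar questions have since been asked about other graphs that record how the pieces of a structure meet. Berge and Rado \cite{BR} studied set systems. Blind and Mani-Levitska \cite{BM} showed that a simplicial polytope is determined by the adjacencies of its facets. Mossel and Ross \cite{MR} began the study of reassembling random graphs and jigsaw puzzles from local information.

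For a $k$-uniform hypergraph $H$, a basic graph of this kind is the $r$-set line graph $G_r(H)$. Its components are the high-order components of $H$ \cite{CKP,LP}, its random walk is the $r$-set walk on $H$, and its spectrum serves as a spectrum of $H$. Suppose that $H$ is random and that an $r$-set lies in $\lambda$ hyperedges on average. Adhikari and Parui \cite{AP}, extending work of Adhikari, Kumar and Saha \cite{AKS} on Linial--Meshulam complexes, identified the local weak limit and the limiting spectral distribution of $G_r(H)$. Both depend only on $\lambda$ and $\binom kr$, and the vertices of $H$ leave no trace in them. They also observe that isomorphic hypergraphs have isomorphic line graphs. This raises the converse question. Are the vertices lost already in passing from $H$ to $G_r(H)$, or only in passing to the limit?

We answer this for all fixed $k>r\ge2$. Write $d_j=\binom{k-j}{r-j}-1$. The line graph has a giant component once $\lambda>1/d_0$ \cite{CKP,LP}. Theorem \ref{partial} shows that the vertices stay hidden up to the larger value $\lambda=1/d_1$, at which the link of a vertex percolates. For every fixed $\lambda>1/d_1$, a positive proportion of the $r$-sets can be identified, and this proportion tends to one as $\lambda$ grows. The estimator we use for this is not efficient. Theorem \ref{exact} shows that exact reconstruction has a sharp threshold at $\lambda=c_*\log n$, and that for $\lambda\sim c\log n$ with $c>c_*$ it takes polynomial time. Since $c_*<1$, this happens well before the line graph becomes connected, at $\lambda\sim r\log n$ \cite{CKK}.

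The closest earlier work concerns $r=1$, where $G_1(H)$ is the graph projection of $H$. Recovery thresholds for it were studied by Bresler, Guo and Polyanskiy \cite{BGP}, by the same authors with Yao \cite{BGPY}, and by Morgan and Guo \cite{MG}. There the vertices are visible, and recovery fails when there are too many hyperedges. For $r\ge2$ and sparse $H$, almost all hyperedges are visible as cliques but the vertices are not, and recovery fails when there are too few hyperedges. We know of no earlier threshold for this problem.

The main new ingredient is an inequality (Lemma \ref{count}) which says that the cycles of a small subgraph must be accounted for by links. Applied down a chain of links, it forces the links of two typical hypergraphs with the same line graph to overlap. An entropy argument then turns these overlaps into a correspondence between vertices. Several other ideas are borrowed. Unusually dense subgraphs were used for graph matching by Ding and Du \cite{DD}, and rearrangement of small components was used to prove impossibility in \cite{GML}. Lemma \ref{robust} is a high-order version of a lemma of Luczak and McDiarmid \cite{LM}, proved by sprinkling as in \cite{AjKS}. Lemma \ref{arms} is a counting argument in the manner of Burton and Keane \cite{BuK}. The obstructions to exact recovery are blocking configurations in the sense of \cite{MR}.

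Section \ref{prelim} contains the definitions and basic tools, and Section \ref{results} states the results. Theorem \ref{partial} is proved in Section \ref{secpartial} and Theorem \ref{exact} in Section \ref{secexact}.

\section{Preliminaries}\label{prelim}

Limits are taken as $n\to\infty$, and \emph{whp} means with probability tending to one. A random variable is $o(N)$ if its ratio to $N$ tends to zero in probability. We write $S+v$ and $S-v$ for $S\cup\{v\}$ and $S\setminus\{v\}$.

\subsection{Random hypergraphs and $r$-set line graphs}
In $H(n,k,p)$, each $k$-subset of $[n]$ is a hyperedge with probability $p$, independently of the others. Let $\V$ be the family of $r$-subsets of $[n]$, and put
$$N=\tbinom nr,\quad K=\tbinom kr,\quad b=k-r,\quad D=\tbinom{n-r}{b},\quad \lambda=Dp,\quad d_j=\tbinom{k-j}{r-j}-1.$$
Thus $d_0>d_1>\dots>d_r=0$. The \emph{degree} of an $r$-set is the number of hyperedges containing it, and the $r$-set is \emph{uncovered} if its degree is zero. The graph $G_r(H)$ on $\V$ joins distinct $S,T$ if some hyperedge contains $S\cup T$. The weight of this edge is the number of such hyperedges. We reserve the word \emph{vertex} for elements of $[n]$, and say that graphs have \emph{nodes}.

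\subsection{The reconstruction problem}
Let $\phi:[N]\to\V$ be a uniformly random bijection independent of $H$. The \emph{observed graph} $G$ is the copy of $G_r(H)$ on $[N]$ given by $\phi$. An \emph{estimator} is a possibly randomized function of $G$, which may depend on the parameters. Our positive results use only the unweighted graph, and our negative results allow the estimator to see the weights.

The names of the vertices cannot be recovered. We therefore measure the quality of a bijection $\hat\phi:[N]\to\V$ by the \emph{overlaps}
$$\ov(\hat\phi)=\max_{\sigma}\frac{|\{x:\sigma\hat\phi(x)=\phi(x)\}|}{N},\qquad
\ov_1(\hat\phi)=\max_{\sigma}\frac1{rN}\sum_{x}|\sigma\hat\phi(x)\cap\phi(x)|,$$
where $\sigma$ runs over the permutations of $[n]$. The second overlap gives credit for each correct vertex, so $\ov\le\ov_1$.

\subsection{The incidence graph and its links}
Let $B$ be the bipartite graph that joins every hyperedge of $H$ to its $K$ subsets of size $r$. Its nodes are the hyperedges and all the $r$-sets. We identify $x\in[N]$ with the node $\phi(x)$. For a subgraph $\Gamma\subseteq B$ and $I\subseteq[n]$, let $\Gamma_I$ be the subgraph of $\Gamma$ induced by the nodes containing $I$. We call $B_I$ the \emph{link} of $I$. If $|I|=i<r$, it is a copy of $B$ with parameters $(n-i,k-i,r-i)$ and the same $\lambda$. A \emph{flag} is a pair $(x,v)$ with $v\in\phi(x)$.

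For a graph $\Gamma$, let $|\Gamma|$ be its number of nodes and $\beta(\Gamma)$ its cycle rank (edges minus nodes plus components). Its \emph{core} is its largest subgraph of minimum degree at least two. A \emph{branch node} is a node of degree at least three in the core. The \emph{excess} is
\begin{equation}\label{excess}
\rho(\Gamma)=\tfrac12\sum_{u\in\operatorname{core}(\Gamma)}\big(\deg_{\operatorname{core}(\Gamma)}u-2\big).
\end{equation}
It equals $\beta(\Gamma)$ minus the number of components that contain a cycle. Deleting an edge lowers it by zero or one. An \emph{$L$-arm} at $x$ is a path of length $L$ starting at $x$. Several arms at $x$ are always required to be disjoint apart from $x$.

\subsection{Local structure}
Here $\lambda$ is fixed and $r=1$ is allowed, so that the results apply to links too. Let $\T$ be the following random tree. Its root is an $r$-set. Each $r$-set has a Poisson$(\lambda)$ number of children, which are hyperedges obtained from it by adding $b$ new vertices. The children of a hyperedge are its other $K-1$ subsets of size $r$. This is the block Galton--Watson limit of \cite{AP}, with the vertices retained.

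If $I$ is a subset of the root, the $r$-sets of $\T_I$ form a Galton--Watson process with offspring $d_{|I|}\cdot\mathrm{Poisson}(\lambda)$. A \emph{branch} is the subtree below one hyperedge at the root.

An exploration of $B$ is \emph{generic} if every hyperedge it finds brings $b$ vertices not seen before. The $R$-ball of an $r$-set is generic if the exploration of all its $r$-sets is. A generic ball is a tree, and \emph{the nodes in it that contain a given vertex form a connected subtree}.

\begin{lem}\label{local}
Fix $\lambda$ and $R$.
\begin{enumerate}
\item[(a)] Let $S\ne T$ be $r$-sets. With probability $1-O(1/n)$, the joint exploration of their $R$-balls is generic and, under a suitable coupling, gives two independent copies of the $R$-ball of $\T$.
\item[(b)] The proportion of $r$-sets, or of flags, whose $R$-ball has a given isomorphism invariant property converges in probability to the corresponding probability in $\T$.
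\item[(c)] Whp $B$ has $O(N)$ nodes and all degrees are at most $\log n$. For each $\eps>0$ there is $\delta>0$ such that whp every set of at most $\delta N$ nodes has at most $\eps N$ nodes within distance $R$.
\end{enumerate}
\end{lem}

\begin{proof}
Explore breadth first, testing one $k$-set at a time. The number $t$ of vertices seen is dominated by a multiple of the size of boundedly many generations of a binomial branching process, so its moments are bounded. An explored $r$-set lies in $O(tn^{b-1})$ $k$-sets that contain another seen vertex, and $p=O(n^{-b})$. So the probability that one of these is tested and found present is $O(\E t^2/n)$. Omitting them and replacing binomial by Poisson variables has a total variation cost of the same order. This proves (a), and Chebyshev's inequality gives (b).

The first claims in (c) are binomial tail bounds. By (b) and the moment bounds, the squared sizes of the $(R+1)$-balls of the $r$-sets sum to $O(N)$ whp. The last claim now follows from the Cauchy--Schwarz inequality.
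\end{proof}

We use Harris's inequality \cite{Ha}, that increasing events are positively correlated. We also use the van den Berg--Kesten inequality \cite{BK}, that increasing events occur disjointly with probability at most the product of their probabilities. Our concentration bounds come from the following fact.

\begin{fact}[Bernstein form of bounded differences \cite{McD}]\label{bern}
Let $F$ be a function of independent Bernoulli variables whose means sum to at most $v$. Suppose that changing one variable changes $F$ by at most $a$. Then
$$\P(|F-\E F|\ge t)\le2\exp\Big(-\frac{t^2}{2a^2v+2at/3}\Big).$$
\end{fact}

\section{Main results}\label{results}

\begin{assumption}\label{ass}
The integers $k>r\ge2$ are fixed, and $H$ has law $H(n,k,p)$ with $\binom{n-r}{k-r}p=\lambda$.
\end{assumption}

Let $\mu$ be the largest nonnegative root of $\mu=\lambda(1-e^{-d_1\mu})$, and put
$$\theta=1-e^{-\mu},\qquad \gamma=1-(1+\mu)e^{-\mu}.$$
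For a vertex $v$ of the root, the number of infinite branches of $\T_v$ is Poisson$(\mu)$. So $\theta$ and $\gamma$ are the probabilities of at least one and at least two infinite branches. Both are positive exactly when $\lambda d_1>1$, and both tend to one as $\lambda\to\infty$.

\begin{thm}[Partial reconstruction]\label{partial}
Under Assumption \ref{ass}, fix $\lambda>0$.
\begin{enumerate}
\item[(i)] For every estimator $\hat\phi$ and every $\eps>0$, whp $\ov_1(\hat\phi)\le\theta+\eps$.
\item[(ii)] There is an estimator $\hat\phi$ such that, for every $\eps>0$, whp $\ov_1(\hat\phi)\ge\gamma-\eps$ and $\ov(\hat\phi)\ge\gamma^r-\eps$.
\end{enumerate}
In particular, either overlap can be kept bounded away from zero if and only if $\lambda\big(\binom{k-1}{r-1}-1\big)>1$.
\end{thm}

This threshold is not a function of the local weak limit or of the limiting spectrum. For example, $(k,r)=(5,2)$ and $(5,3)$ have the same limits for every $\lambda$, but their thresholds are $1/3$ and $1/5$.

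For the second result put $\kappa_s=\binom kr-\binom{k-s}r$ and
\begin{equation}\label{cstar}
c_*=\max_{1\le s\le r}\frac{r+s}{2\kappa_s}
=\max\Bigg\{\frac{r+1}{2\binom{k-1}{r-1}},\ \frac r{\binom kr-\binom{k-r}r}\Bigg\}.
\end{equation}
The two expressions agree because $2c\kappa_s-r-s$ is concave in $s$ for each $c>0$.

\begin{thm}[Exact reconstruction]\label{exact}
Under Assumption \ref{ass}, let $\lambda/\log n\to c\in(0,\infty)$.
\begin{enumerate}
\item[(i)] If $c<c_*$, then for every estimator, whp the output is not isomorphic to $H$.
\item[(ii)] If $c>c_*$, then there is a polynomial time algorithm which, given the unweighted graph $G$, whp outputs a hypergraph isomorphic to $H$.
\end{enumerate}
\end{thm}

The line graph of the $r$-dimensional Linial--Meshulam complex $Y_r(n,p)$, as defined in \cite{AKS}, is the case $k=r+1$. Substituting this value gives the following.

\begin{cor}
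Fix $r\ge2$. If $(n-r)p=\lambda$ is fixed, then $Y_r(n,p)$ can be reconstructed from its line graph with positive overlap if and only if $\lambda>1/(r-1)$. If $np\sim c\log n$, then the threshold for exact reconstruction is $c=3/4$ for $r=2$, and $c=r/(r+1)$ for $r\ge3$.
\end{cor}

\section{Partial reconstruction}\label{secpartial}

In this section $\lambda$ is fixed. Theorem \ref{partial} rests on two propositions.

\begin{prop}[Small components of links are lost]\label{lost}
Fix $L$, and call a flag $(x,v)$ small if the component of $x$ in $B_v$ has at most $L$ nodes. For every estimator $\hat\phi$,
$$\max_\sigma\big|\{(x,v)\text{ small}:v\in\sigma\hat\phi(x)\}\big|=o(N).$$
\end{prop}

\begin{prop}[Cores of links are determined]\label{rigid}
Let $\lambda d_1>1$. Let $(H,\phi)$ and $(H',\phi')$ be two copies of the model, coupled so that they have the same unweighted observed graph, and let $B'$ be the incidence graph of $H'$. Then there is a random permutation $\sigma$ of $[n]$ with the following property. For every $\eps>0$ and every sufficiently large fixed $R$, whp at most $\eps N$ flags $(x,v')$ of $H'$ have two $R$-arms in $B'_{v'}$ and satisfy $\sigma(v')\notin\phi(x)$.
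\end{prop}

\begin{proof}[Proof of Theorem \ref{partial}]
By Lemma \ref{local}, the proportion of flags that are not small converges to a number which decreases to $\theta$ as $L\to\infty$. So Proposition \ref{lost} gives (i).

For (ii) we may assume $\lambda d_1>1$. Draw $(H',\phi')$ from the conditional law of $(H,\phi)$ given the unweighted graph $G$, and output $\hat\phi=\phi'$. The pair $(H',\phi')$ has the same law as $(H,\phi)$, so Proposition \ref{rigid} applies. A flag has two $R$-arms in its link with probability at least $\gamma-o(1)$. These events are increasing, so all $r$ flags of an $r$-set have this property with probability at least $\gamma^r-o(1)$. Lemma \ref{local}(b) turns the probabilities into proportions.
\end{proof}

\subsection{Moving small components}

\begin{proof}[Proof of Proposition \ref{lost}]
Let $(x,v)$ be small, with component $\mathcal C$ in $B_v$. Call a vertex $w$ \emph{admissible} if it lies in no node of $\mathcal C$ and $S-v+w$ is uncovered for every $r$-set $S\in\mathcal C$. Call the flag \emph{movable} if it has at least $\delta n$ admissible vertices, where $\delta=e^{-\lambda L}/3$.

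Whp every small flag is movable. Indeed, fix at most $L$ sets $I$ of size $r-1$. The number of $w$ outside them for which all the sets $I+w$ are uncovered has mean at least $(e^{-\lambda L}-o(1))n$. It depends only on the $k$-sets containing one of the sets $I$. By Fact \ref{bern}, it exceeds $2\delta n$ with probability $1-e^{-\Omega(n)}$, and there are only polynomially many choices of the sets $I$.

Given an admissible $w$, define $(H^*,\phi^*)$ as follows. Replace every hyperedge $e\in\mathcal C$ by $e-v+w$, and exchange the names of $S$ and $S-v+w$ for every $r$-set $S\in\mathcal C$. No hyperedge outside $\mathcal C$ contains an exchanged $r$-set. Hence $(H^*,\phi^*)$ has the same weighted observed graph as $(H,\phi)$. It has the same number of hyperedges, and so the same probability.

Fix $x,y\in[N]$. Let $Q_{xy}$ count the vertices $v\in\phi(x)\cap\phi(y)$ such that $(x,v)$ is movable and $y$ is not in its component. Each such $v$ gives at least $\delta n$ moves. Conversely, $(H^*,\phi^*)$ arises from at most $r^2$ of these moves: we have $w\in\phi^*(x)$ and $v\in\phi^*(y)$, and the moved component is the component of $x$ in the new link of $w$. Therefore $\E[Q_{xy}\mid G]\le r^2/(\delta n)$.

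Let $Q$ be the sum of $Q_{xy}$ over the $O(N^2/n)$ pairs with $\hat\phi(x)\cap\hat\phi(y)\neq\emptyset$. Then $\E Q=O(N^2/n^2)$. Given $\sigma$, let $m_v$ count the small flags $(x,v)$ with $v\in\sigma\hat\phi(x)$. If all small flags are movable, then for every $\sigma$
$$\Big(\sum_vm_v\Big)^2\le n\sum_vm_v^2\le n(Q+rLN).$$
The right side has mean $O(N^2/n)$, because $r\ge2$.
\end{proof}

The rest of the section proves Proposition \ref{rigid}. From now on $\lambda d_1>1$, and $j\in\{1,\dots,r-1\}$ is the largest index with $\lambda d_j>1$.

\subsection{Cycles of small subgraphs lie in links}

\begin{lem}\label{count}
There is a constant $C$ such that whp the following holds. For every set $I$ of $i\le r-1$ vertices and every connected subgraph $\Gamma\subseteq B_I$ with $m$ nodes,
\begin{equation}\label{key}
\beta(\Gamma)\log\frac{n^{r-i}}m\le\log n\sum_{v\notin I}\beta(\Gamma_{I+v})+C(m+\log n).
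\end{equation}
\end{lem}

\begin{proof}
Fix $I$, $m$, $\beta=\beta(\Gamma)$ and $y=\sum_{v\notin I}\beta(\Gamma_{I+v})$. The number of edges is $m-1+\beta\le Km$. Choosing a spanning tree and then the other edges, we find at most
$$2\cdot4^m\,\frac{m^{2\beta}}{\beta!}\le 2(4e)^m m^\beta$$
possibilities for $\Gamma$ as an abstract bipartite graph.

Give each node one slot for each of its vertices outside $I$. Along each edge, specify the injection from the $r-i$ slots of the $r$-set to the $k-i$ slots of the hyperedge. There are at most $(k!)^{Km}$ ways to do this. The injections generate an equivalence relation on the slots, whose classes correspond to the components of the graphs $\Gamma_{I+v}$, $v\notin I$.

Suppose that $\Gamma$ has $h$ hyperedge nodes. Then the graphs $\Gamma_{I+v}$ have $(r-i)m+bh$ nodes and $(r-i)(m-1+\beta)$ edges in total. So the number of classes is
$$t=(r-i)(1-\beta)+bh+y .$$
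Assigning a vertex to each class determines $\Gamma$. There are at most $n^t$ assignments, and the $h$ hyperedges are present with probability $p^h$, where $p=O(n^{-b})$. Hence the expected number of such subgraphs is at most
$$C_0^{\,m}\,m^\beta\, n^{(r-i)(1-\beta)+y}$$
for a constant $C_0$. If $C\ge\log C_0$ and \eqref{key} fails, this is at most $n^{r-C}$. There are polynomially many choices of $(I,m,\beta,y)$, so a large $C$ works.
\end{proof}

Call a $j$-set $I$ \emph{significant} for $\Gamma$ if $|\Gamma_I|>n^{r-j}/\log n$.

\begin{lem}\label{descent}
There are a sequence $\eps_n\to0$ and a subgraph $B^\circ$, obtained from $B$ by deleting $o(N)$ hyperedges, such that whp the following holds. Let $\Gamma\subseteq B^\circ$ have $m\le2n^{r-j}\log n$ nodes, and let $\Gamma^*$ be the union of the graphs $\Gamma_I$ over the significant $I$. Then there are at most $\log^3n$ significant sets, and
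$$\rho(\Gamma^*)\ge\rho(\Gamma)-\eps_n(m+n^{r-j}).$$
\end{lem}

\begin{proof}
Delete every hyperedge that lies on a cycle of some $B_I$ with $|I|=j+1$. Since $\lambda d_{j+1}\le1$, the tree $\T_I$ is almost surely finite, so by Lemma \ref{local} we delete $o(N)$ hyperedges. Delete also every hyperedge on a cycle of length at most $g_n$, where $g_n\to\infty$ so slowly that there are $o(N)$ of these. This defines $B^\circ$. Every subgraph of $B^\circ$ with a cycle has at least $g_n$ nodes. All error terms below are uniform in $\Gamma$.

Put $X_i=\sum_{|I|=i}\beta(\Gamma_I)$, and note that $\sum_I|\Gamma_I|\le2^km$. This last bound gives the claim on the number of significant sets. For $|I|=i<j$, apply \eqref{key} to each component of $\Gamma_I$ that has a cycle. If the component has $m'$ nodes, then $m'\ge g_n$, its cycle rank is at most $Km'$, and
$$\log(n^{r-i}/m')\ge(j-i)\log n-O(\log\log n).$$
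Dividing by $\log n$ and summing over the components and over $I$, we obtain
$$(j-i)X_i\le(i+1)X_{i+1}+o(m),\qquad 0\le i<j.$$
Since $\prod_{i<j}\frac{i+1}{j-i}=1$, it follows that $\beta(\Gamma)=X_0\le X_j+o(m)$.

Now let $I$ be a $j$-set that is not significant. Consider a component of $\Gamma_I$ with $m'$ nodes and cycle rank $\beta'\ge1$. The sum in \eqref{key} vanishes, by the first deletion. If $m'\le\sqrt n$, we get $\beta'=O(m'/\log n+1)$. Otherwise we get $\beta'=O(m'/\log\log n)$. In both cases $\beta'=o(m')$. Moreover $\beta(\Gamma_I)\le\rho(\Gamma_I)+|\Gamma_I|/g_n$ for every $I$. Therefore
$$\rho(\Gamma)\le\sum_{I\text{ significant}}\rho(\Gamma_I)+o(m).$$

A node shared by $\Gamma_I$ and $\Gamma_J$, $I\neq J$, contains $I\cup J$, which has at least $j+1$ vertices. By the degree bound, at most $n^{r-j-1}(\log n)^{O(1)}$ edges touch nodes shared by two significant sets. Removing these nodes makes the graphs $\Gamma_I$ disjoint. So the last sum is at most $\rho(\Gamma^*)+o(n^{r-j})$.
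\end{proof}

\subsection{From $j$-sets to vertices}

The next lemma is deterministic. Let $\phi,\phi':[N]\to\V$ be bijections. Call a pair of vertices $(v',v)$ \emph{popular} if at least $n^{r-5/4}$ nodes $x$ satisfy $v'\in\phi'(x)$ and $v\in\phi(x)$. Call $x$ \emph{matched} if there is a bijection $\sigma_x:\phi'(x)\to\phi(x)$ such that all the pairs $(v',\sigma_x(v'))$ are popular.

\begin{lem}\label{entropy}
Suppose that each $j$-set $I'$ has a list $\mathcal L(I')$ of at most $\log^3n$ $j$-sets. Call $x$ listed if, for every $j$-set $I'\subset\phi'(x)$, some member of $\mathcal L(I')$ is contained in $\phi(x)$. For large $n$, fewer than $N/\log n$ listed nodes are unmatched.
\end{lem}

\begin{proof}
Suppose not. Write $\phi(x)=\{U_1<\dots<U_r\}$ and $\phi'(x)=\{Y_1<\dots<Y_r\}$. By the pigeonhole principle, there are a set $A$ of $\Omega(N/\log n)$ unmatched nodes and a map $f$ on the $j$-subsets of $[r]$ such that $U_{f(P)}\in\mathcal L(Y_P)$ for all $x\in A$ and all $P$.

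Choose $x$ uniformly from $A$. Let $\h$ denote Shannon entropy, and let $\approx$ denote equality up to $O(\log\log n)$. We have $\h(U)=\h(Y)\approx r\log n$, and each coordinate has entropy at most $\log n$. Hence
$$\h(U_P)\approx\h(Y_P)\approx|P|\log n\qquad\text{for all }P\subseteq[r].$$
By submodularity,
$$\h(U_a,Y_{P\cap P'})\le\h(U_a,Y_P)+\h(U_a,Y_{P'})-\h(Y_{P\cup P'}).$$
So if $\h(U_a\mid Y_P)\approx0$ and $\h(U_a\mid Y_{P'})\approx0$, then $\h(U_a\mid Y_{P\cap P'})\approx0$.

Let $Q_a$ be the intersection of all $P$ with $a\in f(P)$, with $Q_a=[r]$ if there is no such $P$. The lists give $\h(U_a\mid Y_P)\approx0$ for each such $P$. Thus $\h(U_a\mid Y_{Q_a})\approx0$, and in particular $Q_a\ne\emptyset$. The number of $P$ with $a\in f(P)$ is at most the number of $j$-sets containing $Q_a$. This is at most $\binom{r-1}{j-1}$, and strictly less if $|Q_a|\ge2$, because $j<r$. But the total over $a$ is $j\binom rj=r\binom{r-1}{j-1}$. So every $Q_a$ is a single index $\tau(a)$. The map $\tau$ is injective, since $\h(U_a,U_{a'})\approx2\log n$ for $a\ne a'$.

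Let $m_a(x)\le n^{r-1}$ be the number of nodes of $A$ with the same value of $(U_a,Y_{\tau(a)})$ as $x$. Then
$$\E\log m_a(x)=\h(x\mid U_a,Y_{\tau(a)})\approx(r-1)\log n.$$
So the sum of the nonnegative terms $\log(n^{r-1}/m_a(x))$ has mean $O(\log\log n)$. Some $x\in A$ therefore has $m_a(x)\ge n^{r-5/4}$ for all $a$. This node is matched, a contradiction.
\end{proof}

\subsection{The large components of a link cannot be split}

The following lemma holds for all $1\le r<k$. We will apply it to the links of vertices.

\begin{lem}\label{robust}
For every $\eps>0$ there are $L$ and $\delta>0$ such that whp the following holds. If the $r$-sets are colored so that at most $\delta N$ hyperedges are not monochromatic, then all but $\eps N$ of the $r$-sets with an $L$-arm have the same color.
\end{lem}

\begin{proof}
The survival probability of $\T$ is continuous in $\lambda$. So we can choose $L$ and $\zeta\in(0,\lambda)$ such that the probability of an $L$-arm at the root, at parameter $\lambda$, exceeds the survival probability at $\lambda-\zeta$ by less than $\eps/20$. Write $H=H_1\cup H_2$, with independent binomial hypergraphs of mean degrees $\lambda-\zeta$ and at least $\zeta$.

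We claim that there is $\delta_1>0$ with the following property. For any fixed disjoint $A_1,A_2\subseteq\V$ of size at least $\eps N/9$, the probability that they can be separated in $H_2$ by deleting at most $\delta_1N$ hyperedges is at most $e^{-\delta_1N}$.

To see this, keep each hyperedge of $H_2$ with probability $1/2$. If a separating set of size at most $\delta_1N$ exists, it is entirely removed with probability at least $2^{-\delta_1N}$. So it suffices to show that the thinned hypergraph joins $A_1$ to $A_2$ with probability $1-e^{-\Omega(N)}$. It contains a union of $r$ independent binomial rounds, each of mean degree $\zeta/2r$.

Let $J$ be the symmetric Markov kernel on $\V$ that picks a uniform $k$-set containing the current $r$-set and moves to a uniform other $r$-subset of it. After $r$ steps the chain is disjoint from its starting set with probability bounded below. By symmetry, $J^r(S,T)=\Omega(1/N)$ for disjoint $S,T$. Put $W_0=A_1$, and let $W_{i+1}$ consist of the $r$-sets that share a hyperedge of round $i+1$ with a member of $W_i$. Given $W_i$, a set $S$ lies in $W_{i+1}$ with probability at least $\eta\,J\mathbf1_{W_i}(S)$, for a constant $\eta>0$. Thus $F_i=\langle\mathbf1_{W_i},J^{r-i}\mathbf1_{A_2}\rangle$ satisfies
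$$F_0=\Omega(N),\qquad \E[F_{i+1}\mid W_i]\ge\eta F_i .$$
One hyperedge changes $F_{i+1}$ by at most $K$. Applying Fact \ref{bern} in each round, we get $F_r=|W_r\cap A_2|>0$ with probability $1-e^{-\Omega(N)}$. This proves the claim.

Next, declare each $r$-set a \emph{center} independently with probability $\delta_1/4$. Assign each $r$-set to a center within distance $R$ in the incidence graph of $H_1$, if there is one. For large $R$, Lemma \ref{local} shows that whp all but $\eps N/9$ of the $r$-sets with an $L$-arm in $B$ are assigned. Each two-coloring of the centers splits the assigned sets into parts $A_1,A_2$. Whp there are at most $2^{\delta_1N/2}$ such splittings, and they do not depend on $H_2$. So whp no splitting with $|A_1|,|A_2|\ge\eps N/9$ can be separated in $H_2$ by deleting $\delta_1N$ hyperedges.

Suppose that some coloring violates the lemma. By merging colors, we get a two-coloring in which each color contains at least $\eps N/3$ sets with an $L$-arm. If $\delta$ is small, Lemma \ref{local}(c) shows that at most $\min(\delta_1,\eps/9)N$ nodes lie within distance $R+1$ of a hyperedge that is not monochromatic. An assigned set whose color differs from that of its center is within distance $R$ of such a hyperedge. Hence the splitting given by the colors of the centers has $|A_1|,|A_2|\ge\eps N/9$. Deleting the hyperedges among the nodes just counted separates $A_1$ from $A_2$, a contradiction.
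\end{proof}

\subsection{Anchors}

Call an $r$-set an \emph{anchor} if it is a branch node of $B_I$ for each of its $j$-subsets $I$. We show that anchors occur along almost every long branch in the link of a vertex.

\begin{lem}\label{arms}
In a graph with $m$ nodes, at most $m/L$ nodes have three $L$-arms without being branch nodes.
\end{lem}

\begin{proof}
Delete all nodes of degree at most one, and do this $L-1$ times in all. The number of leaves does not increase from one round to the next, so at most $m/L$ leaves remain. A node with three $L$-arms still has degree at least three. Now pass to the core by removing maximal pendant paths one at a time, and then isolated nodes. Each path removed lowers the number of leaves, and lowers the degree of at most one node of degree at least three.
\end{proof}

\begin{lem}\label{dense}
Fix $L$, and let $\mathcal A$ be any random set that contains all but $o(N)$ anchors. Call a flag $(x,v)$ exceptional if the $R$-ball of $x$ is not generic, or if some branch of $B_v$ at $x$ reaches depth $R$ and has no member of $\mathcal A$ at a depth in $[L,R]$. For every $\eps>0$ and every sufficiently large fixed $R$, whp there are at most $\eps N$ exceptional flags.
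\end{lem}

\begin{proof}
Call an $r$-set of $\T$ \emph{rich} if, for each of its $j$-subsets $I$, it has three infinite arms in $\T_I$ among its descendants. Since $\lambda d_j>1$ and different branches are independent, this has probability $\alpha>0$. Given the tree up to an even depth that a branch of $\T_v$ reaches, the branch has a rich $r$-set at that depth with probability at least $\alpha$. By L\'evy's zero-one law, almost surely every infinite branch of $\T_v$ has a rich $r$-set at depth at least $L$. So the probability that some branch reaches depth $R$ with no rich set at a depth in $[L,R]$ tends to zero as $R\to\infty$.

Call an $r$-set an $L'$-anchor if it has three $L'$-arms in the link of each of its $j$-subsets. This property is local, and rich sets have it. So for large $R$ and every fixed $L'$, Lemma \ref{local}(b) gives the conclusion, with $\eps/2$ in place of $\eps$, for the set of $L'$-anchors. By Lemma \ref{arms}, only $O(N/L')+o(N)$ of the $L'$-anchors lie outside $\mathcal A$. For large $L'$, Lemma \ref{local}(c) shows that whp these lie within distance $R$ of at most $\eps N/2$ flags.
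\end{proof}

\subsection{Proof of Proposition \ref{rigid}}

Each lemma above applies to both $H$ and $H'$. Regard their hyperedges as $K$-subsets of $[N]$, so that $B$ and $B'$ can be compared.

Suppose that $e\in H$ lies on no cycle of length at most six in $B$. Then two nodes of $e$ have no common neighbor in $G$ outside $e$. So the hyperedge of $H'$ that contains them is $e$. The same holds with the roles exchanged. Thus $B$ and $B'$ differ in $o(N)$ hyperedges. By Lemma \ref{local}, for fixed $R$, all but $o(N)$ nodes of $[N]$ have the same $R$-ball in $B$ and $B'$, and this ball is generic in both.

\medskip\noindent\emph{Step 1: all but $o(N)$ anchors of $H'$ are matched.}
For a $j$-set $I'$, let $\Gamma(I')$ be $B'_{I'}$ without the hyperedges that are missing from $B^\circ$. This is a subgraph of $B^\circ$ with at most $2n^{r-j}\log n$ nodes. Apply Lemma \ref{descent} to it, and let $\mathcal L(I')$ be the list of its significant sets. Every node of $B'$ lies in at most $2^k$ links, so
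$$\sum_{|I'|=j}\big(\rho(B'_{I'})-\rho(\Gamma(I')^*)\big)=o(N).$$
The core of $\Gamma(I')^*$ is a subgraph of the core of $B'_{I'}$. By \eqref{excess}, each branch node of $B'_{I'}$ outside $\Gamma(I')^*$ contributes at least $1/2$ to the difference. On the other hand, if $x\in\Gamma(I')^*$ then $\phi(x)$ contains a member of $\mathcal L(I')$. So all but $o(N)$ anchors of $H'$ are listed, and Lemma \ref{entropy} applies. Fix a bijection $\sigma_y$ for each matched anchor $y$.

\medskip\noindent\emph{Step 2: nearby anchors rarely disagree.}
Call distinct vertices $u,v$ \emph{rivals} if $(v',u)$ and $(v',v)$ are both popular for some $v'$. Each $v'$ lies in at most $rn^{1/4}$ popular pairs $(v',v)$, so there are $O(n^{3/2})$ pairs of rivals.

Fix $R$. For $u\ne v$, let $Z_{uv}$ count the $r$-sets $S\ni u$ whose $R$-ball in $B$ has a node containing $v$. Then $\sum_{u\neq v}Z_{uv}^2$ counts the choices of $S$, $T$, a vertex $u\in S\cap T$, and a second vertex that appears in both balls. By the degree bound, each pair $(S,T)$ contributes at most $(\log n)^{O(1)}$. It contributes only if $|S\cap T|\ge2$, or if $|S\cap T|=1$ and the joint exploration is not generic. By Lemma \ref{local}(a), the expected number of such pairs is $O(n^{2r-2})$. The Cauchy--Schwarz inequality now gives, whp,
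$$\sum_{u,v\text{ rivals}}Z_{uv}\le n^{3/4}\,n^{r-1}(\log n)^{O(1)}=o(N).$$
Suppose that matched anchors $y,z$ are within distance $R$ in $B'$, and that $\sigma_y(v')\ne\sigma_z(v')$ for some $v'\in\phi'(y)\cap\phi'(z)$. Then $y$ is counted in the last sum, unless its balls in $B$ and $B'$ differ. Hence there are only $o(N)$ such anchors $y$.

\medskip\noindent\emph{Step 3: one map serves almost all anchors.}
For each $v'$, color each $r$-set of $B'_{v'}$ by $\sigma_y(v')$, where $y$ is a nearest matched anchor in $B'_{v'}$. Give a blank color to the components with no matched anchor.

Consider a hyperedge of $B'_{v'}$ that is not monochromatic, and fix $R$. If all its $r$-sets in $B'_{v'}$ are within distance $R$ of their anchors, then it is within distance $R+1$ of two anchors that disagree. By Step 2 and Lemma \ref{local}(c), this happens $o(N)$ times in total. Otherwise the hyperedge contains an exceptional flag of Lemma \ref{dense}, applied to $H'$ with $L=1$ and with $\mathcal A$ the set of matched anchors. By that lemma and Lemma \ref{local}(c), the number of these is an arbitrarily small multiple of $N$ when $R$ is large. So, summed over $v'$, only $o(N)$ hyperedges are not monochromatic.

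Put $N_1=\binom{n-1}{r-1}$, and let $\sigma(v')$ be a most frequent value of $\sigma_y(v')$ over the matched anchors $y$ with $v'\in\phi'(y)$ (arbitrary if there are none). Fix $\eps>0$, and take $L$ from Lemma \ref{robust} for the links of vertices. For all but $o(n)$ vertices $v'$, all but $\eps N_1$ of the $r$-sets with an $L$-arm in $B'_{v'}$ have one color. An anchor lies in the core of the link of each of its vertices, so it has an $L$-arm there if its $L$-ball is generic. Hence at most $\eps nN_1+o(N)$ flags $(y,v')$ at matched anchors have $\sigma_y(v')\ne\sigma(v')$. Since $\eps$ is arbitrary, the set
$$\mathcal A=\{y\text{ a matched anchor}:\ \sigma_y\text{ is the restriction of }\sigma\}$$
contains all but $o(N)$ anchors of $H'$.

\medskip\noindent\emph{Step 4: from anchors to cores.}
Fix $L$ so that the root has two $L$-arms in $\T_v$ with probability less than $1.1\gamma$. Call a flag $(x,v')$ of $H'$ \emph{confirmed} if $\sigma(v')\in\phi(x)$ and $x$ has two $L$-arms in $B_{\sigma(v')}$.

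Suppose that $(x,v')$ has two $R$-arms in $B'_{v'}$, that it is not exceptional for $\mathcal A$, and that the $R$-ball of $x$ is the same in $B$ and $B'$ and generic in both. Then $x$ lies on a path in this ball between two members of $\mathcal A$ in $B'_{v'}$, each at distance at least $L$ from $x$. In $H$, both ends of the path contain the vertex $\sigma(v')$. As the ball is generic, the whole path contains it. So the flag is confirmed. By Lemma \ref{dense}, for each $\eps>0$ and large $R$, whp at most $\eps N$ flags have two $R$-arms and are not confirmed.

\medskip\noindent\emph{Step 5: the map is almost injective.}
By Step 4 and Lemma \ref{local}(b) applied to links, all but $o(n)$ vertices $v'$ lie in at least $0.9\gamma N_1$ confirmed flags. Consider only these $v'$. Any two of them lie together in $O(n^{r-2})$ sets $\phi'(x)$, so each vertex $v$ has a bounded number of preimages under $\sigma$. For all but $o(n)$ vertices $v$, at most $1.2\gamma N_1$ of the $r$-sets have two $L$-arms in $B_v$, and such a $v$ has at most one preimage. We can therefore make $\sigma$ a permutation by changing $o(n)$ of its values. This affects $o(N)$ flags, and the proposition follows from Step 4. \qed

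\section{Exact reconstruction}\label{secexact}

In this section $\lambda/\log n\to c\in(0,\infty)$, so $p=n^{-b+o(1)}$. For fixed $t$, the number of $k$-sets containing at least one of $t$ given $r$-sets is
\begin{equation}\label{cover}
tD\,(1+O(1/n)).
\end{equation}

\subsection{Below the threshold}

\begin{proof}[Proof of Theorem \ref{exact}(i)]
By \eqref{cstar} there is $s\in\{1,\dots,r\}$ with $2c\kappa_s<r+s$, and then $c\kappa_s<r$. For $k$-sets $e,e'$ with $|e\setminus e'|=s$, let $W(e,e')$ consist of the $2\kappa_s$ $r$-sets that lie in exactly one of them. Call $(e,e')$ a \emph{switch} if $e\in H$ and no other hyperedge contains a member of $W(e,e')$. In that case $H-e+e'$ has the same weighted line graph as $H$, up to isomorphism: exchange the members of $W(e,e')$ according to a bijection between $e\setminus e'$ and $e'\setminus e$.

Let $Z$ be the number of switches. By \eqref{cover}, a pair is a switch with probability $q=(1+o(1))pe^{-2\kappa_s\lambda}$. So $\E Z=n^{r+s-2c\kappa_s+o(1)}\to\infty$. For two pairs $(e,e')$ and $(f,f')$, let $U=(e\cup e')\cap(f\cup f')$, and let $w$ be the number of members of $W(e,e')$ inside $U$. Both pairs are switches with probability at most
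$$(1+o(1))\,q^2\,p^{-\mathbf1(e=f)}e^{\lambda w}.$$
The proportion of choices with $|U|=u$ is $O(n^{-u})$, and $e=f$ implies $w>0$. So $\E Z^2\sim(\E Z)^2$ provided that
\begin{equation}\label{second}
|U|-b\,\mathbf1(e=f)-cw>0\qquad\text{whenever }w>0 .
\end{equation}
If $|U\cap e|<r$, then $e\ne f$, $w\le\kappa_s$ and $|U|\ge r$, so \eqref{second} holds. Otherwise put $t=|U\setminus e|\le s$. The left side of \eqref{second} is then at least
$$r+t-c\Big(\kappa_s+\tbinom{k-s+t}r-\tbinom{k-s}r\Big).$$
This is concave in $t$ and positive at $t=0$ and $t=s$. Thus \eqref{second} holds, and $Z\to\infty$ in probability.

Next, whp $|\sigma H\setminus H|\ge3$ for every permutation $\sigma\ne\mathrm{id}$. Indeed, if $\sigma$ moves $t$ vertices, there are $\Omega(tn^{k-1})$ disjoint pairs $\{f,\sigma f\}$ of distinct $k$-sets. Independently for each, $f\in H$ and $\sigma f\notin H$ with probability $p(1-p)$. So the failure probability is $\exp(-\Omega(tn^{r-1}))$, and there are at most $n^t$ such permutations.

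An isomorphism between two hypergraphs of the form $H-e+e'$ satisfies $|\sigma H\setminus H|\le2$. So whp the $Z$ switched hypergraphs are pairwise non-isomorphic and have no nontrivial automorphisms. Each of their isomorphism classes is then at least as likely as the class of $H$. Hence whp the conditional probability of the true class, given $G$, is at most $1/Z$. For any $\delta>0$, an estimator succeeds with probability at most $\delta$ plus the probability that this conditional probability exceeds $\delta$. The result follows.
\end{proof}

\subsection{Above the threshold}

Call a node of $G$ \emph{heavy} if it has at least $M_1$ neighbors, and \emph{light} otherwise. The constant $M_1$ is chosen in Lemma \ref{test}. The algorithm has two stages.

\begin{prop}[Recovering the heavy sets]\label{labels}
For every $c>0$ there is a polynomial time algorithm which whp finds $\phi(x)$ for all heavy nodes $x$, up to one common permutation of $[n]$.
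\end{prop}

\begin{prop}[Recovering the hyperedges]\label{edges}
If $c>c_*$, there is a polynomial time algorithm which whp finds $H$ from $G$ and the values of $\phi$ on the heavy nodes.
\end{prop}

\begin{proof}[Proof of Theorem \ref{exact}(ii)]
Run the two algorithms in turn. The second, described below, commutes with permutations of $[n]$.
\end{proof}

A light $r$-set has degree at most $2^{M_1}$, since a hyperedge is determined by its $r$-subsets. By \eqref{cover}, for fixed $t$,
\begin{equation}\label{light}
\P(t\text{ given $r$-sets all have degree at most }2^{M_1})\le n^{-ct+o(1)},
\end{equation}
even if we condition on the presence of boundedly many given hyperedges.

\begin{lem}\label{sparse}
Fix $M_1$ and $h_0$. Whp the following hold.
\begin{enumerate}
\item[(a)] Any $h\le h_0$ hyperedges span at least $bh$ vertices. If one of them contains a light $r$-set, they span at least $bh+1$ vertices.
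\item[(b)] Every $(r+1)$-set lies in at most $r+1$ hyperedges, and every $r$-set in at most $\log^2n$.
\item[(c)] Every $(r-1)$-set lies in $o(n)$ light $r$-sets, uniformly.
\end{enumerate}
\end{lem}

\begin{proof}
The expected number of families of $h$ hyperedges on $u$ vertices is at most $n^{u-bh+o(1)}$. By \eqref{light}, requiring a light set multiplies this by $n^{-c+o(1)}$. This proves (a). Any $r+2$ hyperedges through an $(r+1)$-set span at most $b(r+2)-1$ vertices, which gives the first part of (b). The second part is a binomial tail bound.

For (c), the number of $r$-sets of degree at most $2^{M_1}$ through a given $(r-1)$-set has mean at most $n^{1-c+o(1)}$. By Fact \ref{bern} with $v=O(n\log n)$, it exceeds its mean by $n^{2/3}$ with superpolynomially small probability.
\end{proof}

\subsubsection{Recovering the heavy sets}
Put $\ell=\lceil\frac32\log n/\log\log n\rceil$ and $M=4r+1$. Call two nodes \emph{tied} if they are joined in $G$ by $M$ paths of length between $2$ and $\ell$, such that interior nodes of different paths are distinct and non-adjacent.

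\begin{lem}\label{test}
If $M_1$ is large enough, then whp distinct heavy $r$-sets $S,T$ are tied if and only if $|S\cap T|=r-1$.
\end{lem}

\begin{proof}
The expected number of nodes within distance $\ell$ of $S$ is at most $\sum_{t\le\ell}(K\lambda)^t=n^{3/2+o(1)}$. If $|S\cap T|\le r-2$, then $\Omega(n^2)$ sets meet $S$ in as many vertices as $T$ does. By symmetry, $T$ is within distance $\ell$ of $S$ with probability at most $n^{-1/2+o(1)}$. The paths that tie $S$ to $T$ use disjoint sets of hyperedges, because each of their edges has an interior end. By the van den Berg--Kesten inequality, $S$ and $T$ are tied with probability at most $n^{-M/2+o(1)}=o(N^{-2})$. So whp no such pair is tied.

Now let $S=I+u$ and $T=I+w$, where $|I|=r-1$. Removing $I$ from the hyperedges that contain it gives a binomial $(b+1)$-uniform hypergraph on $[n]\setminus I$. Two nodes $I+a$ and $I+a'$ are adjacent in $G$ exactly when $a,a'$ share one of its hyperedges. We work in this hypergraph.

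Reveal the hyperedges through $u$ or $w$. We may assume that they obey the bounds in Lemma \ref{sparse}(b) and make $S,T$ heavy. It suffices to show that $S,T$ are then tied with conditional probability $1-o(n^{-r-1})$.

Put $M'=M+k(r+2)$, and let $s_0$ be a large constant. A vertex other than $u,w$ lies in at most $2(r+1)$ revealed hyperedges. So if $M_1$ is large, we can greedily choose distinct \emph{seeds} outside $\{u,w\}$, namely $M's_0$ neighbors of $u$ and $M's_0$ neighbors of $w$, with no two in a common revealed hyperedge. Discard all other vertices of the revealed hyperedges. Split the remaining vertices into nearly equal parts $P_1,\dots,P_{M'},P_1',\dots,P'_{M'}$. Put $s_0$ seeds of $u$ in each $P_i$, and $s_0$ seeds of $w$ in each $P_i'$.

In each part we grow layers, starting from its seeds. Suppose that the current layer has $t<n^{0.6}$ vertices. Test the $(b+1)$-subsets of the part that have one vertex in this layer and all others outside the layers built so far. These have not been tested before. The number of new vertices reached has mean $\Theta(t\log n)$. By Fact \ref{bern}, it is at least $\delta t\log n$ with probability at least $1-2n^{-\delta t}$, where $\delta>0$ does not depend on $s_0$. Take $\lceil\min(\delta t\log n,n^{0.6})\rceil$ of these vertices as the next layer. If $s_0$ is large, then with probability $1-o(n^{-r-1})$ every part reaches a layer of size $\lceil n^{0.6}\rceil$ within $(0.6+o(1))\log n/\log\log n$ steps.

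There are $\Omega(n^{b+0.2})$ untested $(b+1)$-subsets of $P_i\cup P_i'$ that meet both last layers. One of them is present with probability $1-\exp(-\Omega(n^{0.2}))$. This gives $M'$ paths from $u$ to $w$ of length at most $\ell$, with disjoint interiors.

No revealed hyperedge meets two of these interiors. There are $O(\ell^2n^{b-1})$ untested sets that do, and the expected number present is at most $n^{-1+o(1)}$. So with probability $1-o(n^{-r-1})$ at most $r+2$ are present. Discarding the paths whose interiors they meet leaves at least $M$ paths, and these tie $S$ to $T$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{labels}]
Stop if some node has more than $K\log^2n$ neighbors, which whp does not happen. Otherwise there are polynomially many paths of length at most $\ell$, so the tied pairs can be found in polynomial time. Let $\mathcal J_t$ be the Johnson graph on the $t$-subsets of $[n]$, in which two sets are adjacent when they share $t-1$ vertices. By Lemma \ref{test}, we now know the subgraph of $\mathcal J_r$ induced by the heavy nodes.

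A clique of $\mathcal J_t$ either consists of supersets of one $(t-1)$-set or has at most $t+1$ nodes. So, by Lemma \ref{sparse}(c), the maximal cliques of size at least $n/2$ in our subgraph correspond bijectively to the $(r-1)$-sets. They can be found from the common neighborhoods of edges, each of which is a disjoint union of at most two cliques. If $r=2$, we have found the vertices.

Let $r\ge3$. Two of the large cliques meet exactly when the union of their $(r-1)$-sets is a heavy $r$-set. This gives a spanning subgraph of $\mathcal J_{r-1}$. In it, by Lemma \ref{sparse}(c), nodes adjacent in $\mathcal J_{r-1}$ have $n-o(n)$ common neighbors, while other pairs have at most four. So we recover all of $\mathcal J_{r-1}$. Taking large cliques repeatedly gives $\mathcal J_{r-2},\dots,\mathcal J_1$, together with the inclusions between consecutive levels. Naming the $n$ nodes of $\mathcal J_1$ arbitrarily then names every heavy node.
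\end{proof}

\subsubsection{Recovering the hyperedges}
The graph $G$ may have $K$-cliques that are not hyperedges. The next lemma deals with them.

\begin{lem}\label{cliques}
Whp the following hold.
\begin{enumerate}
\item[(a)] A $k$-set whose $r$-subsets are pairwise adjacent in $G_r(H)$ is a hyperedge.
\item[(b)] A hyperedge that contains a light $r$-set has two $r$-subsets with exactly $K-2$ common neighbors.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $e$ be such a $k$-set. If $k\le2r$, then $e$ is the union of two adjacent $r$-sets, so $e\in H$. Let $k>2r$ and suppose that $e\notin H$. Every $2r$-subset of $e$ lies in a hyperedge. Choose a hyperedge $f_1$ with $|f_1\cap e|$ maximal, and a vertex $v\in e\setminus f_1$. Let $f_2$ be a hyperedge containing $v$ and $2r-1$ vertices of $f_1\cap e$. By maximality there is $u\in(f_1\cap e)\setminus f_2$. Let $f_3$ be a hyperedge containing $u$, $v$ and $2r-2$ more vertices of $f_1\cap e$. These three hyperedges are distinct and span at most $3k-4r+1<3b$ vertices. This contradicts Lemma \ref{sparse}(a).

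(b) Suppose that $e$ is a counterexample. Then each pair of $r$-sets $S,T\subset e$ with $|S\cup T|=\min(k,2r)$ has a common neighbor $U\not\subset e$. For each pair choose hyperedges $f\supseteq S\cup U$ and $g\supseteq T\cup U$. They differ from $e$ and share a vertex outside $e$. Let $\mathcal F$ be the bounded family of all chosen hyperedges. For a vertex $w\notin e$ covered by $\mathcal F$, let $m_w$ be the number of members of $\mathcal F$ containing it. Counting the vertices of $\mathcal F\cup\{e\}$, we see that Lemma \ref{sparse}(a) says
\begin{equation}\label{cost}
\sum_{f\in\mathcal F}(|f\cap e|-r)+\sum_{w}(m_w-1)\le r-1 .
\end{equation}
All the terms are nonnegative.

Let $k\ge2r$, and consider one pair $S,T$. If $f=g$, then $|f\cap e|\ge2r$, contrary to \eqref{cost}. If $f\ne g$, the left side of \eqref{cost} is at least
$$|f\cap e|+|g\cap e|-2r+|(f\cap g)\setminus e|=|(f\cup g)\cap e|+|f\cap g|-2r\ge r,$$
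again a contradiction.

Let $k<2r$, so that $k>2b$. Choose $a_f\in e\setminus f$ for each $f\in\mathcal F$. Start from the partition of $e$ into singletons and, for each $w$, merge the classes of the vertices $a_f$ with $f\ni w$. By \eqref{cost}, at least $k-(r-1)=b+1$ classes remain. Choose $2b$ vertices of $e$ that meet at least $b+1$ classes, and consider the nonempty traces of the classes on them. Among any $b$ integers, some nonempty subfamily has a sum divisible by $b$. Applying this to the sizes of $b$ of the traces, we get a union of traces of size exactly $b$. So there are disjoint $b$-sets $A,A'\subset e$ such that no class meets both. For $S=e\setminus A$ and $T=e\setminus A'$, the chosen hyperedges have $a_f\in A$ and $a_g\in A'$. But $f$ and $g$ share a vertex outside $e$, so $a_f$ and $a_g$ lie in one class, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{edges}]
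We first show that whp no hyperedge $e$ has the same heavy $r$-subsets as another $k$-set $e'$. If it did, with $s=|e\setminus e'|$, then all $2\kappa_s$ members of $W(e,e')$ would be light. For $s\le r$, by \eqref{light}, the expected number of such pairs is at most $n^{r+s-2c\kappa_s+o(1)}$. For $s>r$, the hyperedge $e$ contains at least $\kappa_r$ light sets, and the expected number of such hyperedges is at most $n^{r-c\kappa_r+o(1)}$. Since $c>c_*$, all these bounds tend to zero.

The algorithm outputs two kinds of $k$-sets. First, it outputs every $k$-set whose $r$-subsets are all heavy and pairwise adjacent. By Lemma \ref{cliques}(a), these are exactly the hyperedges with no light subset.

Second, it considers every edge of $G$ whose ends have exactly $K-2$ common neighbors. These $K$ nodes must be the $r$-subsets of a hyperedge, and the heavy ones among them are known. The algorithm searches for the $k$-set with exactly these heavy subsets, which is unique by the first paragraph, and outputs it. By Lemma \ref{cliques}(b), this finds every hyperedge with a light subset. The output is therefore $H$.
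\end{proof}

\begin{rem}
Three questions remain open. We do not know for which fixed $\lambda$ a positive overlap can be reached in polynomial time. Theorem \ref{partial} places the optimal value of $\ov_1$ between $\gamma$ and $\theta$ but does not determine it. Theorem \ref{exact} does not cover $c=c_*$.
\end{rem}

\end{document}
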